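\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pc}{\mathbf{c}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf Merging at Most Doubles the Shapley Value\\ in Monotonic Convex and Concave Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much players can gain by merging when they are paid their Shapley value, and what it costs to remove that gain. We work with monotonic games that are convex or concave. In these games, any pattern of mergers raises the total value of the participants by at most the previous value of the absorbed players. If each merger has at most $b$ members, the total is multiplied by at most $2-1/b$, and this constant is best possible.

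We then consider values, not necessarily efficient, under which no single merger multiplies the payoff of its members by more than $\rho$. The least factor within which such a value can approximate the Shapley value of every player is exactly $\max_{m\ge1}m\rho^{1-m}$, over integers $m$, when $\rho>1$. When $\rho=1$ and there are at most $n$ players, it is $\Theta(\sqrt{n/\log n})$. Finally, for each bound $n$ on the number of players, we construct an efficient, anonymous value under which no single merger is profitable and every player receives an $\Omega(1/\log\log n)$ fraction of its Shapley value.
\end{abstract}

\section{Introduction}

The Shapley value (Shapley, 1953) depends on how the agents of a problem are packaged into players. When several agents bargain through one representative, the value of the representative is usually not the sum of their previous values. The value of the representative is the generalized Shapley value of Marichal, Kojadinovic and Fujimoto (2007). Flores, Molina and Tejada (2014, 2019) proposed it, under the name {\em Shapley group value}, as an objective for choosing key groups. Its excess over the sum of the individual values is the {\em profit} of the merger.

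The general results on this profit concern its sign. Derks and Tijs (2000) give conditions on the Harsanyi dividends, and Segal (2003) gives conditions on third-order differences. Flores, Molina and Tejada (2014) looked for a direct link with the more familiar notions of complements and substitutes. They concluded that these notions, being of second order, do not suffice. The size of the profit has been studied mainly in weighted voting games. There, even a pair can gain a factor that grows linearly with the number of players (Aziz {\it et al.}, 2011), and Gafni, Lavi and Tennenholtz (2021) conjectured a factor of two when all outsiders have unit weight. The reverse manipulation, splitting, has been studied in cost sharing (Mazorra, 2023) and in data valuation (Lee {\it et al.}, 2025; Burnat and Davidson, 2026).

One may also change the value. The Banzhaf value is neutral to mergers of two players (Lehrer, 1988; Haller, 1994), but it is not efficient. On convex games, the egalitarian solution of Dutta and Ray (1989) is efficient and makes no merger profitable (Knudsen and {\O}sterdal, 2012), but it can give a player only about $2/n$ of its Shapley value. We know of no earlier constant bound on the gain from merging in convex or concave games. Nor do we know of earlier results on how close a merging-proof value can be to the Shapley value there.

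In this paper we show that complementarity and substitutability do control the {\em size} of the profit. We also determine how far one must move from the Shapley value to reduce it. For monotonic games that are convex or concave, we prove the following.
\begin{enumerate}[$(i)$]
\item The profit of any pattern of mergers is at most the Shapley value of the absorbed players (Theorem \ref{takeover}). Mergers with at most $b$ members each gain a factor of at most $2-1/b$, which is best possible.
\item Suppose that no single merger may gain a factor of more than $\rho>1$. Then the best approximation of the Shapley value by a value that need not be efficient has factor exactly $\max_{m\geq1} m\rho^{1-m}$ (Theorem \ref{tradeoff}).
\item If no single merger may gain at all, the best factor for games with at most $n$ players is $\Theta(\sqrt{n/\log n})$ (Theorem \ref{exact}). In particular, every efficient merging-proof value sometimes pays a player $\Omega(\sqrt{n/\log n})$ times its Shapley value.
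\item Underpayment can almost be avoided. For games with at most $n$ players, there is an efficient, anonymous, merging-proof value that guarantees everyone an $\Omega(1/\log\log n)$ fraction of the Shapley value (Theorem \ref{efficient}). We do not know whether this last order is optimal.
\end{enumerate}

Section \ref{notation} fixes the notation and describes situations in which these questions arise. Section \ref{profit} bounds the profit of mergers, and Section \ref{proofness} treats merging-proof values. Section \ref{application} applies the results to cost sharing, and Section \ref{conclusions} concludes. The Appendix shows that the bounds of Section \ref{profit} cannot be improved.

\section{Motivation and notation}
\label{notation}

A {\em game} is a pair $(N,v)$, where $N$ is finite, $v:2^N\to\mathbb{R}$ and $v(\emptyset)=0$. We write $i$ for $\{i\}$ and $y(S)$ for $\sum_{i\in S}y_i$. For $S\subset N$ and $i\ne j$, put
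$$
\Delta_i(S)=v(S\cup i)-v(S\setminus i),\qquad \Delta^2_{ij}(S)=\Delta_i(S\cup j)-\Delta_i(S\setminus j).
$$
The game is {\em monotonic} if all $\Delta_i$ are nonnegative, and $i$ is {\em null} if $\Delta_i\equiv0$. Players $i$ and $j$ are {\em complements} if $\Delta^2_{ij}\ge0$ everywhere, and {\em substitutes} if $\Delta^2_{ij}\le0$ everywhere. The game is {\em convex} if all pairs are complements, and {\em concave} if all pairs are substitutes.

Give the players independent arrival times $x_i$, uniform on $[0,1]$, and let $S_t=\{j:x_j<t\}$. The Shapley value is the expected marginal contribution on arrival. As in Owen (1972), this reads
\begin{equation}
\phi_i(N,v)=\int_0^1g_i(t)\,dt,\qquad\text{where } g_i(t)=\E\,\Delta_i(S_t).
\label{diag}
\end{equation}
In a monotonic concave game, each $g_i$ is nonnegative and nonincreasing.

Let $\cP$ be a partition of a nonempty set $C\subset N$. In the {\em quotient game} $v^{\cP}$, the players are the blocks of $\cP$ and the members of $N\setminus C$. The worth of a coalition is the worth of the original players it comprises. When $\cP=\{C\}$ we obtain the {\em merging game} $(N_C,v_C)$, whose new player is the {\em proxy} $\pc$. The {\em Shapley group value} is $\phi^g(C;N,v)=\phi_{\pc}(N_C,v_C)$. So that proxies have unambiguous names, we regard players as disjoint finite sets and a proxy as their union. Quotients preserve monotonicity, convexity and concavity. We omit $(N,v)$ when it is clear.

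The {\em dual} game is $v^*(S)=v(N)-v(N\setminus S)$, and it satisfies $\Delta_i(S;v^*)=\Delta_i(N\setminus S;v)$. Hence duality exchanges complements with substitutes. It preserves $v(N)$, monotonicity, null players and the Shapley value, and it commutes with quotients. It will therefore be enough to prove each result for one of the two signs.

The comparison between $\phi^g(C)$ and $\phi(C)=\sum_{i\in C}\phi_i$ arises in at least three settings.
\begin{enumerate}[$(i)$]
\item In the selection of key groups, one wants to know whether agents of little individual importance can form a very valuable group.
\item In models of integration such as that of Segal (2003), the profit is the most that a buyer can pay for other firms above their present value.
\item In cost sharing, $v$ is a cost function, and it is concave when there are economies of scale. A group that pays more when merged is then a customer who saves money by using false names.
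\end{enumerate}

\begin{example}
In the concave game $v(S)=\min\{|S|,2\}$ with three players, a pair has $\phi(C)=4/3$ and $\phi^g(C)=3/2$. Without a condition on second differences, the gain can be exponential. Let $|N|=n$ and $|C|=c$, and let $v(S)=1$ if $C\subset S$ or $S\not\subset C$, with $v(S)=0$ otherwise. This game is monotonic, and $\phi^g(C)=1/(n-c+1)$ while $\phi(C)=1/\binom nc$.
\label{first}
\end{example}

\section{Profitability of mergers}
\label{profit}

We allow several mergers at once. Since any sequence of mergers ends in a partition, this also covers successive mergers. In each block $B$ we single out an arbitrary member $a(B)$, the {\em acquirer}, and we call the other members {\em absorbed}. Put $\mu_i=\min_S\Delta_i(S)$. It equals $v(i)$ in a convex game and $v(N)-v(N\setminus i)$ in a concave game.

\begin{theorem}
Let $\cP$ be a partition of $C\subset N$, and let $A$ be a set containing one acquirer from each block. Suppose that all pairs of players with at least one member in $C$ are substitutes, or that all such pairs are complements. Then
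\begin{equation}
\sum_{B\in\cP}\phi_B(v^{\cP})-\sum_{i\in C}\phi_i(v)\ \le\ \sum_{i\in C\setminus A}\bigl(\phi_i(v)-\mu_i\bigr).
\label{main}
\end{equation}
If moreover $v$ is monotonic and every block has at most $b$ members, then
\begin{equation}
\sum_{B\in\cP}\phi_B(v^{\cP})\le\Bigl(2-\frac1b\Bigr)\sum_{i\in C}\phi_i(v).
\label{twominus}
\end{equation}
For every $b$, the constant $2-1/b$ is best possible, both for monotonic concave games and for monotonic convex games.
\label{takeover}
\end{theorem}

\begin{proof}
By duality, assume the case of substitutes. Subtracting the additive game $S\mapsto\mu(S)$ changes neither the second differences nor the two sides of \eqref{main}. So we may assume that $\mu_i=0$, and hence $\Delta_i\ge0$, for all $i$.

For an order $\pi$ of $N$, let $V(\pi)$ be the sum of the marginal contributions of the members of $C$. It equals $v(N)$ minus the sum of the marginal contributions of the outsiders. From the times $x$ we build two orders. In both, each outsider $j$ arrives at $x_j$, and in a tie the acquirer goes first.
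\begin{itemize}
\item In $\pi_1$, all members of a block $B$ arrive at time $x_{a(B)}$.
\item In $\pi_2$, each member $i$ of a block $B$ arrives at time $\min\{x_i,x_{a(B)}\}$.
\end{itemize}
The order $\pi_1$ is a uniform order of the players of $v^{\cP}$, so $\E V(\pi_1)=\sum_B\phi_B(v^{\cP})$. Passing from $\pi_1$ to $\pi_2$ only adds members of $C$ to the predecessors of each outsider. This cannot raise the contribution of an outsider, so $V(\pi_1)\le V(\pi_2)$.

In $\pi_2$ no player $j$ arrives later than $x_j$. A player who arrives at time $t$ is therefore preceded by all of $S_t$. Thus an acquirer $a$ contributes at most $\Delta_a(S_{x_a})$, whose expectation is $\phi_a$.

An absorbed player $i$ with acquirer $a$ contributes at most $\Delta_i(S_{x_i})$ if $x_i<x_a$, and at most $\Delta_i(S_{x_a}\cup a)$ otherwise. Both quantities are nonnegative, so its expected contribution is at most
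$$
\E\,\Delta_i(S_{x_i})+\E\,\Delta_i(S_{x_a}\cup a)=\phi_i+\int_0^1\E\,\Delta_i(S_t\cup a)\,dt\le2\phi_i .
$$
Summing over $C$ gives \eqref{main}.

For \eqref{twominus}, note that $\mu_i\geq0$ in a monotonic game, and choose in each block an acquirer of largest Shapley value. Sharpness is proved in the Appendix.
\end{proof}

Superposing a correlated random set on an independent one is a familiar device in the study of the correlation gap (see Agrawal {\it et al.}, 2012). Here it is applied to the whole arrival process.

For a single merger in a monotonic convex or concave game, the theorem gives
$$
\phi^g(C)\le2\phi(C)-\max_{i\in C}\phi_i.
$$
No assumption on the interaction between two outsiders is needed for this.

The next proposition treats the case in which the interactions inside the group and across its boundary have opposite signs. An example is one side of an assignment market. Define
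$$
G(s,t)=\sum_{i\in C}\E\,\Delta_i\bigl((S_s\cap C)\cup(S_t\setminus C)\bigr).
$$
Fix $T\subset N\setminus C$, and apply \eqref{diag} and efficiency to the game $X\mapsto v(T\cup X)-v(T)$ on $C$. Averaging over $T=S_t\setminus C$ gives the first of the identities
\begin{equation}
g_{\pc}(t)=\int_0^1G(s,t)\,ds,\qquad \phi^g(C)=\int_0^1\!\!\int_0^1G(s,t)\,ds\,dt,\qquad\phi(C)=\int_0^1G(t,t)\,dt .
\label{square}
\end{equation}
The other two follow from \eqref{diag}. Here and below, quantities with subscript $\pc$ refer to the merging game.

\begin{proposition}
Let $v$ be monotonic. Suppose that the members of $C$ are substitutes of each other and complements of all outsiders, or complements of each other and substitutes of all outsiders. Then $\phi^g(C)\ge\frac12\phi(C)$, and the constant $\frac12$ is best possible.
\label{half}
\end{proposition}

\begin{proof}
By duality, assume the first case. Then $G\ge0$ is nonincreasing in $s$ and nondecreasing in $t$. For $s\le t$ it follows that $G(s,t)\ge\frac12\bigl(G(s,s)+G(t,t)\bigr)$. Integrate over the triangle $s\le t$ and use \eqref{square}. Sharpness is proved in the Appendix.
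\end{proof}

Thus equal signs bound the gain by a factor of two, and opposite signs bound the loss by a factor of two. The Appendix shows that in each case there is no constant bound in the other direction.

\begin{remark}
In a unanimity game $u_{\{i,j\}}$ on two players, the total value of $C$ does not depend on $\cP$. Adding multiples of such games therefore leaves every profit unchanged. This is why the signs of the second differences cannot decide the sign of the profit.

It also yields a bound for {\em every} game. Let $\varepsilon_{ij}=\max_S\Delta^2_{ij}(S)$. The game $v-\sum_{\{i,j\}}\varepsilon_{ij}u_{\{i,j\}}$ is concave, so Theorem \ref{takeover} bounds the left side of \eqref{main} by
$$
\sum_{i\in C\setminus A}\Bigl(\phi_i(v)-\Delta_i(N)+\tfrac12\sum_{j\ne i}\varepsilon_{ij}\Bigr).
$$
\end{remark}

\section{Merging-proof values: definition and distance to the Shapley value}
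\label{proofness}

Let $\cD$ be either the class of monotonic concave games or the class of monotonic convex games. Let $\cD_n$ consist of the games in $\cD$ with at most $n$ players. A {\em value} $\psi$ on one of these classes assigns a real number to each player of each game. If $\psi$ is a value on the concave class, then $v\mapsto\psi(v^*)$ is a value on the convex class with the same properties from the list below, and conversely. Hence {\em all proofs in this section are given for the concave class}.

\subsection*{Properties}

A value $\psi$ may satisfy the following conditions, each required for every game of its domain:
\begin{enumerate}[($P1$)]
\item {\it efficiency}, if $\sum_{i\in N}\psi_i(N,v)=v(N)$;
\item {\it anonymity}, if renaming the players does not alter their payoffs;
\item {\it null player}, if null players receive zero;
\item {\it $\rho$-merging-proofness}, for $\rho\geq1$, if $\psi_{\pc}(N_C,v_C)\le\rho\sum_{i\in C}\psi_i(N,v)$ for every nonempty $C\subset N$.
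\end{enumerate}
For $\rho=1$ we simply say {\em merging-proof}. Property $P4$ concerns one merger at a time.

\begin{definition}
A value $\psi$ has {\em distortion at most $D$} if $\phi_i(N,v)\le\psi_i(N,v)\le D\,\phi_i(N,v)$ for all games of its domain and all players.
\end{definition}

Multiplying $\psi$ by a positive constant preserves $P4$. So this normalization covers every two-sided multiplicative approximation of the Shapley value.

\subsection*{Two tools}

For an integer $m\ge1$, consider the semivalue (Dubey, Neyman and Weber, 1981)
$$
\beta^m_i=\int_0^1m(1-t)^{m-1}g_i(t)\,dt .
$$
It belongs to the Beta family used by Kwon and Zou (2022). It is the expectation of $g_i$ at the minimum of $m$ independent uniform times. Clearly $\beta^1=\phi$, and in a monotonic game $\beta_i^m\le m\phi_i$ and $\beta^m_i\le v(N)$.

\begin{lemma}
Let $v$ be monotonic and concave, and let $a\in C\subset N$. Then
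\begin{equation}
\beta^m_{\pc}\le\sum_{i\in C}\beta_i^{m+1}\qquad\text{and}\qquad \beta^m_{\pc}\le\beta^m_a+\Bigl(1+\frac1m\Bigr)\sum_{i\in C\setminus a}\beta^m_i .
\label{beta}
\end{equation}
\label{betalemma}
\end{lemma}

\begin{proof}
By concavity, $G(s,t)\le\sum_{i\in C}g_i(\min\{s,t\})$. Take $s$ uniform and let $t$ be the minimum of $m$ further uniform times. The first inequality then follows from \eqref{square}.

For the second, fix $t$ and add the members of $C$ to $S_t\setminus C$ in the following order. First come the players $i\in C\setminus a$ with $x_i<t$, by increasing $x_i$. Then comes $a$, and then the rest. The expected total contribution is $g_{\pc}(t)$, and the expected contribution of $a$ is $g_a(t)$.

Let $i\in C\setminus a$. If $x_i=s<t$, then $i$ is preceded by $S_s\setminus a$. By monotonicity $g_i(s)\ge(1-s)\,\E\,\Delta_i(S_s\setminus a)$, so $i$ contributes at most $g_i(s)/(1-s)$ in expectation. If $x_i\ge t$, then $i$ is preceded by $S_t$ and contributes at most $g_i(t)$ in expectation. Therefore
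$$
g_{\pc}(t)\le g_a(t)+\sum_{i\in C\setminus a}\Bigl(g_i(t)+\int_0^t\frac{g_i(s)}{1-s}\,ds\Bigr).
$$
Integrate against $m(1-t)^{m-1}$. The last term becomes $\int_0^1(1-s)^{m-1}g_i(s)\,ds=\beta_i^m/m$.
\end{proof}

The second tool gives all our lower bounds. Although actual mergers cannot accumulate a gain of more than two, the constraints that $P4$ imposes across different games do accumulate.

\begin{lemma}
Let $k>r\ge1$ and $L\ge1$ be integers. Let $\xi_1,\dots,\xi_L$ be independent, each distributed as the $r$-th smallest of $k-1$ independent uniform times. Let $\psi$ be $\rho$-merging-proof on the monotonic concave games with at most $Lk$ players, and suppose that $\sum_i\psi_i(N,v)\ge v(N)$ in all of them. Then one of these games has a player $u$ with
$$
\psi_u\ge\rho^{1-L}\Bigl(1-\Bigl(1-\frac rk\Bigr)^{L}\Bigr)\qquad\text{and}\qquad\phi_u=\E\max_{j\le L}\xi_j .
$$
\label{tree}
\end{lemma}

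\begin{proof}
Take the complete $k$-ary tree of height $L$, and identify each node with the set of leaves below it. For a set $S$ of leaves, let $Z_u(S)=|S\cap u|$ when $u$ is a leaf. For a node $u$ of height $h\ge1$, let
$$
Z_u(S)=\max\Bigl\{0,\ \sum_{u'\text{ child of }u}Z_{u'}(S)-r(k-r)^{h-1}\Bigr\}.
$$
One may think of $u$ as offering $r(k-r)^{h-1}$ places to the leaves below it. Then $Z_u(S)$ counts the leaves of $S\cap u$ that are still unplaced.

A nondecreasing convex function of a monotonic convex game has nonnegative first and second differences. By induction, each $Z_u$ is therefore a monotonic convex game, with marginal contributions in $\{0,1\}$. It vanishes when $S\cap u=\emptyset$ and equals $(k-r)^h$ when $u\subset S$. Hence
$$
w(S)=|S|-Z_{\rm root}(S)
$$
is a monotonic concave game, and its grand coalition is worth $k^L-(k-r)^L$.

Let $u$ be a node of depth $d\geq1$, with path $u_1,\dots,u_d=u$ below the root. Let $w^u$ be the quotient of $w$ whose players are $u$ and the siblings of $u_1,\dots,u_d$. It has $1+d(k-1)\le Lk$ players. All children $u'$ of $u$ give the same game $w^{u'}$, and merging them in that game yields $w^u$.

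In the game formed by the $k$ nodes of depth one, some node $u_1$ receives at least $(k^L-(k-r)^L)/k$. If $u_d$ receives $y$ in $w^{u_d}$, then by $P4$ some child $u_{d+1}$ receives at least $y/(\rho k)$ in $w^{u_{d+1}}$. After $L-1$ such steps we reach a leaf $u=u_L$ with the stated lower bound on $\psi_u(w^u)$.

It remains to compute $\phi_u(w^u)$. Consider a coalition of $w^u$ that contains $s_j$ siblings of $u_j$, for $j=1,\dots,L$. If $u_j$ has height $h$, the value of $Z$ at its parent is
$$
\max\bigl\{0,\ Z_{u_j}+(s_j-r)(k-r)^h\bigr\},\qquad\text{with } 0\le Z_{u_j}\le(k-r)^h .
$$
A change in $Z_{u_j}$ thus passes in full to the parent if $s_j\ge r$, and has no effect if $s_j<r$. So the marginal contribution of $u$ is $1$ if some $s_j<r$, and $0$ otherwise.

Let $\xi_j$ be the arrival time of the $r$-th sibling of $u_j$. Then $u$ contributes $1$ exactly when $x_u\le\max_j\xi_j$, and this event has probability $\E\max_j\xi_j$.
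\end{proof}

\subsection*{The price of merging-proofness}

\begin{theorem}
For every $\rho>1$, the least distortion of a $\rho$-merging-proof value on $\cD$ is
$$
D(\rho)=\max_{m=1,2,\dots}m\,\rho^{1-m}.
$$
It is attained by an anonymous value.
\label{tradeoff}
\end{theorem}

\begin{proof}
Define $\psi_i=\max_{m\ge1}\rho^{1-m}\beta^m_i$. The maximum exists because $0\le\beta_i^m\le v(N)$. We have $\phi_i\le\psi_i\le D(\rho)\phi_i$. If $m$ attains the maximum for the proxy, the first inequality in \eqref{beta} gives
$$
\psi_{\pc}=\rho^{1-m}\beta_{\pc}^m\le\rho\sum_{i\in C}\rho^{-m}\beta_i^{m+1}\le\rho\sum_{i\in C}\psi_i .
$$

Conversely, let $\psi$ be $\rho$-merging-proof with distortion at most $D$. Since $\psi\ge\phi$, Lemma \ref{tree} applies. Fix $L$ and $\theta\in(0,1)$, take $r=\lceil\theta k\rceil$, and let $k\to\infty$. Each $\xi_j$ tends to $\theta$ in probability, so
$$
D\ge\rho^{1-L}\,\frac{1-(1-\theta)^L}{\theta}.
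$$
Letting $\theta\to0$ gives $D\ge L\rho^{1-L}$ for every $L$.
\end{proof}

Note that $D(\rho)=1$ exactly when $\rho\ge2$. So the factor two is best possible even for a single merger. At the other end, $D(1+\varepsilon)\sim1/(e\varepsilon)$ as $\varepsilon\to0$. For $\rho=1$ the answer must therefore depend on the number of players.

\begin{theorem}
Let $n\ge2$, and put $L_n=\bigl\lfloor\sqrt{n/\lceil\ln n\rceil}\bigr\rfloor$.
\begin{enumerate}[$(i)$]
\item There is an anonymous merging-proof value on $\cD_n$ with distortion at most $9\sqrt{n/\ln n}$.
\item Let $\psi$ be a merging-proof value on $\cD_n$ that always satisfies $\sum_i\psi_i\ge v(N)$. Then in some game some player has $\psi_i\ge\frac1{27}L_n\,\phi_i>0$. This applies to every efficient merging-proof value, and to every merging-proof value of finite distortion.
\end{enumerate}
\label{exact}
\end{theorem}

\begin{proof}
$(i)$ Given a partition $\cQ$ of $N\setminus i$, define a random set $R_{\cQ}$ as follows. Independently for each block $Q$, draw a uniform $t_Q\in[0,1]$ and include each member of $Q$ independently with probability $t_Q$. Put
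$$
\omega_i=\max_{\cQ}\E\,\Delta_i(R_{\cQ}).
$$
This is the best payoff that $i$ can obtain from the value of Winter (1989) by choosing the levels structure. The partition with one block shows that $\omega_i\ge\phi_i$.

To prove merging-proofness, let the partition $\cQ$ of $N\setminus C$ be optimal for the proxy. Add the members of $C$ to $R_{\cQ}$ in an independent uniform order. The predecessors of $i\in C$ are then distributed as $R_{\cQ_i}$, where $\cQ_i$ is $\cQ$ together with the block $C\setminus i$, if this is nonempty. Hence
$$
\omega_{\pc}=\sum_{i\in C}\E\,\Delta_i(R_{\cQ_i})\le\sum_{i\in C}\omega_i.
$$

To bound $\omega_i$, let $b=\lceil\sqrt{n\ln n}\,\rceil$ and $\tau=1-(b+1)^{-1/b}$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, we have $\tau\ge\ln(b+1)/(2b)$. Fix any partition $\cQ$ of $N\setminus i$.

Consider first a block $Q$ of size $s\le b$. The size of $R_{\cQ}\cap Q$ is uniform on $\{0,\dots,s\}$, while the size of $S_\tau\cap Q$ is binomial. As $\ln(s+1)/s$ decreases with $s$, the binomial probability of $0$ satisfies $(1-\tau)^s\ge1/(s+1)$. By unimodality, the binomial probabilities are at least $1/(s+1)$ on an initial segment and smaller afterwards. So the uniform size stochastically dominates the binomial one. Both sets are uniform given their size, so they can be coupled with $R_{\cQ}\cap Q\supset S_\tau\cap Q$.

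There are at most $n/b$ blocks of size greater than $b$. Condition on their parameters $t_Q$, and let $y$ be the minimum of these parameters and $\tau$. Coupling block by block, we can make $R_{\cQ}$ contain a copy of $S_y\setminus i$. By concavity,
$$
\E\,\Delta_i(R_{\cQ})\le\E\,g_i(y)\le g_i(\tau)+\sum_{|Q|>b}\E\,g_i(t_Q)\le\Bigl(\frac1\tau+\frac nb\Bigr)\phi_i .
$$
The last step uses $\tau g_i(\tau)\le\phi_i$, which holds because $g_i$ is nonnegative and nonincreasing. Finally, $b\le2\sqrt{n\ln n}$ and $\ln(b+1)\ge\frac12\ln n$ give $1/\tau+n/b\le9\sqrt{n/\ln n}$.

$(ii)$ If $L_n\le27$, a one-player game of positive worth suffices. Otherwise apply Lemma \ref{tree} with $\rho=1$, $r=\lceil\ln n\rceil$, $L=L_n$ and $k=Lr$. Then $Lk\le n$, and $\psi_u\ge1-(1-1/L)^L\ge1-1/e$.

Put $\tau=8r/(k-1)\le16/L$. The event $\xi_j>\tau$ says that a binomial variable of mean $8r$ is less than $r$. By the Chernoff bound, its probability is at most $e^{-49r/16}\le n^{-3}$. Therefore $0<\phi_u\le\tau+Ln^{-3}\le17/L$, and $\psi_u/\phi_u\ge(1-1/e)L/17\ge L/27$.
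\end{proof}

\subsection*{An efficient merging-proof value}

Theorem \ref{exact} shows that an efficient merging-proof value must greatly overpay some players. We now show that it need not greatly underpay anyone. We use the following result.

\begin{proposition}[Fujishige, 1980]
Let $(N,H)$ be a monotonic concave game. Among the vectors $y$ with $y(N)=H(N)$ and $y(U)\le H(U)$ for all $U\subset N$, let $\lambda$ be the one of least Euclidean norm. Then $\lambda(U)=H(U)$ for every set of the form $U=\{j:\lambda_j\le\alpha\}$.
\label{fuji}
\end{proposition}

The vector $\lambda$ is the Dutta--Ray solution of $H$. By itself this solution gives a poor guarantee. Let $v(S)$ count the edges touched by $S$ in a star with $n$ vertices. The center has Shapley value $(n-1)/2$, but its Dutta--Ray payoff is $(n-1)/n$.

\begin{theorem}
Let $n\ge3$. There is an efficient, anonymous, merging-proof value $\psi$ on $\cD_n$ with the null player property such that, in every game and for every player,
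$$
\psi_i\ge\frac{\phi_i}{32+4\ln\lceil\ln n\rceil}.
$$
\label{efficient}
\end{theorem}

\begin{proof}
Let $m=\lceil\ln n\rceil$. We cover the parts $t\le1/m$ and $t\ge1/m$ of the integral \eqref{diag} by two different merging-proof values. Then we restore efficiency.

{\it Step 1: early arrivals.} Let $p=m/(m+1)$, and put
$$
\chi_i=v(N)^{1-p}\,(\beta_i^m)^p .
$$
For $0\le y\le Y$ with $Y>0$, concavity of the $p$-th power gives
$$
(Y+y/p)^p\le Y^p+yY^{p-1}\le Y^p+y^p .
$$
In the second inequality of \eqref{beta}, choose $a\in C$ with the largest $\beta^m_a$, and note that $1+1/m=1/p$. Adding the other members one at a time, we obtain $(\beta_{\pc}^m)^p\le\sum_{i\in C}(\beta_i^m)^p$. Since merging does not change $v(N)$, the value $\chi$ is merging-proof.

From $\beta_i^m\le v(N)$ and $(1-1/m)^{m-1}\ge1/e$ we get
$$
\chi_i\ge\beta_i^m\ge\frac me\int_0^{1/m}g_i(t)\,dt .
$$
From $\sum_i\beta_i^m\le m\,v(N)$ and H\"older's inequality we get
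$$
\chi(N)\le n^{1/(m+1)}m^p\,v(N)\le e\,m\,v(N).
$$

{\it Step 2: late arrivals.} Consider the following truncation of the potential of Hart and Mas-Colell (1989):
$$
H(U)=\int_{1/m}^1\E\,v(U\cap S_t)\,\frac{dt}{t},\qquad U\subset N.
$$
It is a monotonic concave game. Let $\lambda$ be its vector from Proposition \ref{fuji}. Then
$$
\lambda(N)=H(N)\le v(N)\ln m,\qquad\lambda_i\ge H(N)-H(N\setminus i)=\int_{1/m}^1g_i(t)\,dt\ge0 .
$$

We show that $\lambda$ is merging-proof. Let $H'$ and $\lambda'$ be the corresponding objects for the merging game. For $T\subset N\setminus C$, adding the members of $C$ in a fixed order and using concavity gives
$$
\E\,v\bigl(T\cup(C\cap S_t)\bigr)\ge t\,v(T\cup C)+(1-t)\,v(T).
$$
Hence $H'(W\cup\pc)\le H(W\cup C)$ and $H'(W)=H(W)$ for all $W\subset N\setminus C$.

Let $\alpha=\lambda(C)$, and suppose that $\lambda'_{\pc}>\alpha$. Put
$$
U=\{j\in N:\lambda_j\le\alpha\},\qquad W=\{j\in N_C:\lambda'_j\le\alpha\},\qquad J=U\setminus(W\cup C).
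$$
Then $C\subset U$ and $W\subset N\setminus C$. By Proposition \ref{fuji}, $\lambda'(W)=H'(W)$ and $\lambda(U)=H(U)$. Using these equalities and the concavity of $H$, we obtain
\begin{align*}
\alpha(|J|+1)<\lambda'(J\cup\pc)&\le H'(W\cup J\cup\pc)-H'(W)\le H(W\cup U)-H(W)\\
&\le H(U)-H(U\cap W)\le\lambda(U\setminus W)=\lambda(J)+\lambda(C)\le\alpha(|J|+1).
\end{align*}
This is a contradiction.

{\it Step 3: efficiency.} Put $\kappa=\frac em\chi+\lambda$ and $K=8+\ln m$. By Steps 1 and 2, $\kappa$ is merging-proof, $\kappa_i\ge\phi_i$, and $\kappa(N)\le(e^2+\ln m)\,v(N)\le K\,v(N)$. In a monotonic concave game, $i$ is null exactly when $v(i)=0$. A null player has $\kappa_i=0$, and deleting it leaves the other coordinates of $\kappa$ unchanged.

Let $q$ be the number of non-null players. Give zero to the null players, and give each of the others
$$
\psi_i=\frac{\kappa_i}{4K}+\frac{\sigma}{q},\qquad\text{where }\sigma=v(N)-\frac{\kappa(N)}{4K}\in\Bigl[\tfrac34v(N),\,v(N)\Bigr].
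$$
This value satisfies $P1$, $P2$ and $P3$, and $\psi_i\ge\phi_i/(4K)$.

To check $P4$, let $C$ contain $c$ non-null players. If $c\le1$, the merger only deletes null players and renames a player, so the total payoff of $C$ is unchanged. If $c=q$, the members of $C$ already receive $v(N)$.

If $2\le c\le q-1$, the merging game has $q-c+1$ non-null players, and $c(q-c+1)\ge2(q-1)\ge4q/3$. The second term in the payoff of the proxy is then at most
$$
\frac{v(N)}{q-c+1}\le\frac{3c\,v(N)}{4q}\le\frac{c\,\sigma}{q}.
$$
The first term is at most $\kappa(C)/(4K)$, because $\kappa$ is merging-proof.
\end{proof}

\section{Application: False names in cost sharing}
\label{application}

Suppose that a provider serves units of demand, and that the cost of serving a set of units is monotonic and concave. Each customer may divide its units among several identities. The provider sees only the quotient game on the declared identities and applies a value to it. Joining the identities of one customer is a merger. So a value is merging-proof exactly when false names never lower a customer's bill.

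Suppose first that the provider uses the Shapley value, and fix the declarations of all other customers. By Theorem \ref{takeover}, a customer who uses $b$ identities pays at least the fraction $b/(2b-1)$ of what it would pay under one name. Thus false names always save less than half of a positive bill. By Theorem \ref{tradeoff}, savings arbitrarily close to one half do occur.

Suppose next that the provider wants to recover its cost and remove the incentive completely. By Theorem \ref{exact}, in some problem with at most $n$ identities it must charge someone $\Omega(\sqrt{n/\log n})$ times the Shapley share. If a surplus is allowed, this order can be achieved. If a factor $1+\varepsilon$ of savings is tolerated as well, Theorem \ref{tradeoff} replaces it by about $1/(e\varepsilon)$, whatever the number of identities.

Finally, suppose that the budget must balance exactly and that at most $n$ identities can be declared. Theorem \ref{efficient} then gives a rule that is immune to false names. Under it, every identity pays at least an $\Omega(1/\log\log n)$ fraction of its Shapley share.

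\section{Conclusions}
\label{conclusions}

Complements and substitutes do not tell us whether a merger is profitable, but they limit how profitable it can be. In monotonic convex and concave games, the profit never exceeds the Shapley value of the absorbed players. In particular, a group is never worth more than twice the sum of its members.

The remaining gain is expensive to remove. We have found the exact relation between the tolerated gain and the distance to the Shapley value. We have also found the order of that distance when no gain is tolerated.

Two questions about efficient values remain open. The value that attains the bound in Theorem \ref{exact} is not efficient, and we do not know whether an efficient merging-proof value can keep all payoffs below $O(\sqrt{n/\log n})$ times the Shapley value. Nor do we know whether the guarantee in Theorem \ref{efficient} can be made independent of $n$.

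\section*{Appendix}

We check that the constants in Section \ref{profit} are sharp, and that the complementary bounds fail. By duality, one example is enough in each case.

\medskip
\noindent\textbf{The constant $2-1/b$.} Fix $\tau\in(0,1)$ and put $\theta=1-(1-\tau)^b\geq\tau$. Let $C$ consist of $q$ blocks of $b$ players, and let there be $q$ outsiders. For $X\subset C$, let $h(X)$ be the number of blocks that meet $X$, and let $f(X)=\min\{h(X),\lceil\theta q\rceil\}$. The function $f$ is monotonic and concave, with marginal contributions in $\{0,1\}$. Put $r=\lceil\tau q\rceil$. For a set $T$ of outsiders, define
$$
v(X\cup T)=qb\min\{|T|,r\}+\begin{cases}|X|,&\text{if }|T|<r,\\ f(X),&\text{if }|T|\ge r.\end{cases}
$$
A member of $C$ contributes $1$ if $|T|<r$, and its marginal contribution to $f$ otherwise. An outsider contributes $qb$, $qb-|X|+f(X)$ or $0$, according as $|T|$ is less than, equal to or greater than $r-1$. All these quantities are nonnegative and nonincreasing in the coalition. So $v$ is monotonic and concave.

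In any order, the total contribution of $C$ is $|X|+f(C)-f(X)$, where $X$ is the set of members who precede the $r$-th outsider. Let $q\to\infty$. The arrival time of that outsider tends to $\tau$, so $|X|/q\to b\tau$ in probability, with or without the mergers. The fraction $h(X)/q$ tends to $\theta$ without the mergers, and to $\tau$ when each block is merged. By bounded convergence,
$$
\frac{\sum_B\phi_B(v^{\cP})}{\sum_{i\in C}\phi_i(v)}\longrightarrow\frac{b\tau+\theta-\tau}{b\tau}.
$$
This limit tends to $2-1/b$ as $\tau\to0$.

\medskip
\noindent\textbf{The constant $1/2$.} Let $v(S)=\min\{|S\cap C|,|S\setminus C|\}$, with $|C|=c$ and $\lceil\gamma c\rceil$ outsiders, where $\gamma>1$. The members of $C$ are substitutes of each other and complements of the outsiders. As $c\to\infty$, we have $g_i(t)\to1$ for $i\in C$ and $0<t<1$, so $\phi(C)/c\to1$. On the other hand,
$$
\frac{\phi^g(C)}c\longrightarrow\int_0^1\min\{1,\gamma t\}\,dt=1-\frac1{2\gamma}.
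$$
This limit tends to $1/2$ as $\gamma\to1$.

\medskip
\noindent\textbf{No bound on the loss with equal signs.} The unanimity game on $n$ players is monotonic and convex. For $|C|=c$ it has $\phi^g(C)=1/(n-c+1)$ and $\phi(C)=c/n$. For $c=\lfloor n/2\rfloor$, the ratio tends to zero.

\medskip
\noindent\textbf{No bound on the gain with opposite signs.} In the second game of Example \ref{first}, the members of $C$ are complements of each other and substitutes of the outsiders. The ratio $\phi^g(C)/\phi(C)=\binom nc/(n-c+1)$ is unbounded.

\section*{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Agrawal, S., Ding, Y., Saberi, A. and Ye, Y. (2012). Price of correlations in stochastic optimization. {\em Operations Research} 60, 150--162.

Aziz, H., Bachrach, Y., Elkind, E. and Paterson, M. (2011). False-name manipulations in weighted voting games. {\em Journal of Artificial Intelligence Research} 40, 57--93.

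Burnat, F.A.D. and Davidson, B.I. (2026). Quotient semivalues for false-name-resistant data attribution. arXiv:2605.07663.

Derks, J. and Tijs, S. (2000). On merge properties of the Shapley value. {\em International Game Theory Review} 2, 249--257.

Dubey, P., Neyman, A. and Weber, R.J. (1981). Value theory without efficiency. {\em Mathematics of Operations Research} 6, 122--128.

Dutta, B. and Ray, D. (1989). A concept of egalitarianism under participation constraints. {\em Econometrica} 57, 615--635.

Flores, R., Molina, E. and Tejada, J. (2014). The Shapley group value. arXiv:1412.5429.

Flores, R., Molina, E. and Tejada, J. (2019). Evaluating groups with the generalized Shapley value. {\em 4OR} 17, 141--172.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. {\em Mathematics of Operations Research} 5, 186--196.

Gafni, Y., Lavi, R. and Tennenholtz, M. (2021). Worst-case bounds on power vs.\ proportion in weighted voting games with application to false-name manipulation. arXiv:2108.09216.

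Haller, H. (1994). Collusion properties of values. {\em International Journal of Game Theory} 23, 261--281.

Hart, S. and Mas-Colell, A. (1989). Potential, value, and consistency. {\em Econometrica} 57, 589--614.

Knudsen, P.H. and {\O}sterdal, L.P. (2012). Merging and splitting in cooperative games: some (im)possibility results. {\em International Journal of Game Theory} 41, 763--774.

Kwon, Y. and Zou, J. (2022). Beta Shapley: a unified and noise-reduced data valuation framework for machine learning. {\em Proceedings of AISTATS 2022}.

Lee, K., Liu, Z., Tang, W. and Zhang, Y. (2025). Faithful group Shapley value. arXiv:2505.19013.

Lehrer, E. (1988). An axiomatization of the Banzhaf value. {\em International Journal of Game Theory} 17, 89--99.

Marichal, J.-L., Kojadinovic, I. and Fujimoto, K. (2007). Axiomatic characterizations of generalized values. {\em Discrete Applied Mathematics} 155, 26--43.

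Mazorra, B. (2023). On the optimality of Shapley mechanism for funding public excludable goods under Sybil strategies. arXiv:2312.17058.

Owen, G. (1972). Multilinear extensions of games. {\em Management Science} 18, P64--P79.

Segal, I. (2003). Collusion, exclusion, and inclusion in random-order bargaining. {\em Review of Economic Studies} 70, 439--460.

Shapley, L.S. (1953). A value for $n$-person games. In {\em Contributions to the Theory of Games II}, Princeton University Press, 307--317.

Winter, E. (1989). A value for cooperative games with levels structure of cooperation. {\em International Journal of Game Theory} 18, 227--240.

}

\end{document}
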